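\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\DT}{DT}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Locality Regularized Solution Paths: Counting the Steps from Nearest Neighbor to Delaunay Simplex}
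\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locality regularized least squares represents a query $\y\in\R^d$ by a convex combination of nearby atoms from a dictionary of size $n$. As the regularization decreases, the support of the solution passes from the nearest neighbor of $\y$ to the Delaunay simplex containing $\y$. Atoms can leave as well as enter along the way. We ask how many times the support changes. In fixed dimension $d\ge2$ we show that the worst case is $\Theta(n^{\lceil d/2\rceil})$. For atoms sampled from any density that is continuous and positive at $\y$, we show that the expected number of changes converges to an explicit limit, which depends only on $d$ and is less than $2d$. This limit is asymptotic to $\kappa d$, where $\kappa=1+\sqrt{\pi e/2}\,\operatorname{erfc}(1/\sqrt2)\approx1.6557$. Our main result is that the same constant appears without dense sampling. For Gaussian atoms centered at the query, the expected number of changes is $(\kappa+o(1))d$ whenever $d\to\infty$ and $n/d\to\infty$, at any rates. In this model, following the path identifies the Delaunay simplex exactly in $O(nd^2)$ expected arithmetic operations.
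\end{abstract}

\section{Introduction}

Many methods in data analysis describe a new observation through a few reference points that resemble it. Examples include locally linear embedding \cite{RS}, dictionary learning on manifolds \cite{KDS}, and matching estimators in causal inference \cite{AL}. Such methods must balance accurate reconstruction against the use of distant reference points. The right balance is rarely known in advance, so it is useful to compute the representation for all choices at once.

Given atoms $\X=[\x_1,\dots,\x_n]\in\R^{d\times n}$ and a query $\y\in\R^d$, Mueller, Murphy and Tasissa \cite{MMT} study the problem
\begin{equation}\label{R}
\w_\rho=\argmin_{\w\in\Delta^n}\ \frac12\|\X\w-\y\|^2+\rho\sum_{i=1}^n w_i\|\x_i-\y\|^2, \tag{R}
\end{equation}
where $\Delta^n$ is the probability simplex and $\rho>0$. The same program defines the penalized synthetic control estimator of Abadie and L'Hour \cite{AL}, who established its uniqueness, sparsity and Delaunay structure. For large $\rho$, the solution selects the nearest neighbor of $\y$. If $\X$ is in general position and $\y$ is interior to a Delaunay $d$-simplex, then for small $\rho$ the support is the vertex set of that simplex \cite[Theorem 2]{MMT}.

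Between these extremes, $\rho\mapsto\w_\rho$ is piecewise linear. We call $\rho$ a \emph{breakpoint} if the support is not constant near $\rho$, and we write $N$ for the number of breakpoints. If the vertices of the Delaunay simplex arrived one by one, $N$ would equal $d$. However, the plots in \cite[Section 4.2]{MMT} show weights that become positive and then return to zero. This paper asks how long these detours are. The answer determines the cost of computing the whole path, and hence of using it to locate Delaunay simplices.

\subsection{Summary of Contributions}
With $Z$ a standard normal variable, put
\[
\kappa=1+\E\frac1{1+Z^2}=1+\sqrt{\pi e/2}\,\operatorname{erfc}(1/\sqrt2)\approx1.6557 .
\]
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{thm:worst} shows that the largest possible $N$ is $\Theta(n^{\lceil d/2\rceil})$ for fixed $d\ge2$. It also gives paths of exponential length with only $3d+1$ atoms.
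\item Theorem \ref{thm:dense} computes $\lim_{n\to\infty}\E N$ exactly, in every dimension, for every sampling density that is continuous and positive at the query. The limit is less than $2d$ and is asymptotic to $\kappa d$.
\item Our main result, Theorem \ref{thm:gauss}, shows that $\E N\sim\kappa d$ for Gaussian atoms centered at the query throughout the range $n\gg d\gg1$. This includes dictionaries of barely superlinear size. About $0.328d$ deletions occur on average, whatever the size of the dictionary in this range.
\end{enumerate}

\subsection{Paper Organization}
Section \ref{sec:background} reviews related work. Section \ref{sec:analysis} describes the path geometrically and proves the three theorems. Section \ref{sec:comp} gives the computational consequence, and Section \ref{sec:conclusion} concludes. Appendix \ref{app} contains estimates for the Gaussian measure of a ball.

\subsection{Notation}
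Since \eqref{R} is translation invariant, we take $\y=\zero$ in all proofs. We assume $n\ge d+1$ and identify a support with its set of atoms. We write $\CH$ for the convex hull and $u_\pm=\max(\pm u,0)$. The volume of the unit ball is $\omega_d$, and $\mathcal H$ is surface measure. An open ball is \emph{empty} if it contains no atom.

\section{Background}\label{sec:background}

\subsection{Solution Paths in Statistics and Optimization}
Path following is a standard way to solve regularized quadratic programs \cite{LARS}. The paths of the support vector machine and the Lasso can be exponentially long \cite{GJM,MY}, while Gaussian perturbation gives polynomial bounds for the Lasso \cite{LS,Sharma}. Parametric linear programs have been studied both in the worst case \cite{AZ} and for rotationally invariant data \cite{Borgwardt}. These results do not cover \eqref{R}, where the penalty on an atom is determined by its position and cannot be chosen or perturbed separately. We know of no earlier estimate of $N$ beyond what follows from counting Delaunay faces.

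\subsection{Identifying a Delaunay Simplex}
We say that $\X$ is in \emph{general position} if any $d+1$ atoms are affinely independent and no $d+2$ lie on a sphere. The faces of the Delaunay triangulation $\DT(\X)$ are then the sets of atoms lying on the boundary of a common empty ball. For fixed $d$ there are $O(n^{\lceil d/2\rceil})$ faces \cite{Seidel}, and Shewchuk showed that a straight line can meet this many simplices \cite{Shewchuk}.

In high dimension, one searches for a single simplex without building $\DT(\X)$. DelaunaySparse \cite{DS} does so by walking between adjacent $d$-simplices. A recent account \cite{Chang} gives its cost as $O(nd^3+nd^2\ell)$, where $\ell$ is the length of the walk. It reports that $\ell$ grows like $d\log d$ in experiments, and stresses that this is not a proven bound.

The geometry closest to ours is Edelsbrunner's mixed complex \cite{Edelsbrunner}, whose cells are Minkowski combinations of a Delaunay face and its dual Voronoi face. Lemma \ref{lem:ball} below says that these cells are the regions of queries with a given support at a fixed $\rho$. Edelsbrunner and Nikitenko \cite{EN} computed their total volumes. Our question concerns how many cells pass over one query as $\rho$ varies.

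\section{Analysis of the Solution Path}\label{sec:analysis}

\subsection{The Path as a Moving Empty Ball}
We begin with a geometric form of the optimality conditions.

\begin{lemma}\label{lem:ball}
Let $\w\in\Delta^n$, $\z=\X\w$ and $\cb=-\z/(2\rho)$. Then $\w$ solves \eqref{R} if and only if every atom in its support is a nearest atom to $\cb$. In that case $\cb$ is the unique minimizer of
\begin{equation}\label{eq:dual}
\max_i\big(2\ip{\cb}{\x_i}-\|\x_i\|^2\big)+2\rho\|\cb\|^2 .
\end{equation}
In particular, $\cb$ and $\z$ depend continuously on $(\X,\rho)$.
\end{lemma}
\begin{proof}
The $i$th partial derivative of the objective is $\ip{\x_i}{\z}+\rho\|\x_i\|^2=\rho(\|\x_i-\cb\|^2-\|\cb\|^2)$. A point of $\Delta^n$ is optimal exactly when it is supported on the smallest partial derivatives. In that case $2\z+4\rho\cb=\zero$ is a subgradient at $\cb$ of the strongly convex function \eqref{eq:dual}.
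\end{proof}

We use the time variable $t=1/(1+2\rho)\in(0,1)$. Let $S$ be a set of $k+1$ affinely independent points. Write its affine hull as $\h+L$, where $L$ is a linear subspace and $\h\perp L$. Let $\h+\ab$ be its circumcenter, with $\ab\in L$, and let $R$ be its circumradius. Define
\begin{equation}\label{eq:formulas}
\vb=-\frac{\h}{1-t},\qquad \cb=\ab+t\vb,\qquad r^2=R^2+\|\vb\|^2,\qquad \z=\h-2\rho\ab .
\end{equation}
Let $B_S(t)$ be the open ball with center $\cb$ and radius $r$. Since $\cb=\h+\ab+\vb$, its boundary contains $S$, and
\begin{equation}\label{eq:power}
r^2-\|\x-\cb\|^2=R^2-\|\x-\h-\ab\|^2+2\ip{\x-\h}{\vb}.
\end{equation}
For each $\x$, this is an affine function of $1/(1-t)$. Let $J_S$ be the open interval of times at which $\z$ lies in the relative interior of $\CH(S)$. For $t\in J_S$ we have $\zero=t\z+(1-t)\cb\in B_S(t)$.

\begin{lemma}\label{lem:support}
Let $\X$ be in general position. Then $\w_\rho$ is unique and continuous in $\rho$. Its support is $S$ if and only if $t\in J_S$ and $B_S(t)$ is empty. The set of such times is an interval.
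\end{lemma}
\begin{proof}
The atoms nearest to $\cb$ lie on a sphere, so they are affinely independent and $\z$ determines $\w_\rho$. Uniqueness and compactness give continuity. If the support is $S$, then $\z\in\h+L$, $\cb\in\ab+L^\perp$ and $\z=-2\rho\cb$, which force \eqref{eq:formulas}. Both directions now follow from Lemma \ref{lem:ball}. By \eqref{eq:power}, each atom is outside $B_S(t)$ for an interval of times.
\end{proof}

\subsection{Worst-Case Dictionaries}
We first construct a convex problem whose minimizer oscillates. The idea of nesting zigzags comes from the deformed products of Amenta and Ziegler \cite{AZ}. The further task here is to realize the problem with penalties equal to squared distances.

\begin{lemma}\label{lem:zigzag}
Let $K\ge2$ and $j\ge1$. There are functions $\varphi_1,\dots,\varphi_j$ on $\R^j$ and numbers $\tau_1>\dots>\tau_{K^j}>0$ with the following properties.
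\begin{enumerate}[label=(\alph*)]
\item Each $\varphi_i$ with $i<j$ is a maximum of at most $2K$ affine functions, and $\varphi_j$ is a maximum of $K$ affine functions.
\item For each $l$, the function $\sum_i\varphi_i(\gamma)+\tau_l\gamma_1^2$ has a unique minimizer, at which exactly one affine piece of $\varphi_j$ is active.
\item The active pieces for $l$ and $l+1$ differ unless $K$ divides $l$.
\end{enumerate}
\end{lemma}
\begin{proof}
The points $1/K,\dots,(K-1)/K$ cut $\R$ into $K$ intervals. Let $T$ be continuous and affine on each, with $T(0),T(1/K),\dots,T(1)$ equal to $0,1,0,1,\dots$. Put $V(u)=K\sum_{l=1}^{K-1}|u-l/K|$. At each cut, the slope of $V$ jumps by $2K$ and that of $T$ by $\pm2K$. Hence $V\pm T$ are convex, and
\[
\Gamma(u,u')=V(u)+|u'-T(u)|
\]
is a maximum of at most $2K$ affine functions.

Set $V_j=V$. For $i=j-1,\dots,1$, choose $A_i$ larger than the Lipschitz constant of $V_{i+1}$ and let
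\[
V_i(u)=\min_{u'}\big(A_i\Gamma(u,u')+V_{i+1}(u')\big).
\]
The minimum is attained only at $u'=T(u)$, and $V_i$ is convex and Lipschitz. Choose $A_0$ larger than the Lipschitz constant of $V_1$. Define $\varphi_i=A_i\Gamma(\gamma_i,\gamma_{i+1})$ for $i<j$, and $\varphi_j=V(\gamma_j)-A_0\gamma_1$.

For $\tau>0$, the minimizer of $\sum_i\varphi_i+\tau\gamma_1^2$ is unique. It satisfies $\gamma_{i+1}=T(\gamma_i)$, and $\gamma_1$ minimizes $V_1(u)-A_0u+\tau u^2$. Any $u>0$ is obtained by taking $\tau=(A_0-V_1'(u+))/(2u)$, which is positive and strictly decreasing in $u$. Let $\tau_l$ correspond to $u=(l-\frac12)/K^j$. The iterate $T^{j-1}$ maps each of the $K^{j-1}$ equal subintervals of $[0,1]$ affinely onto $[0,1]$. Thus, in each successive block of $K$ indices, $\gamma_j$ visits the interior of each of the $K$ pieces of $V$ once.
\end{proof}

\begin{theorem}\label{thm:worst}
Let $d\ge2$, $K\ge2$ and $n\ge Kd+d+1$. There is a dictionary of $n$ atoms in general position, with $\y$ interior to $\CH(\X)$, for which
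\[
N\ge(K-1)K^{\lceil d/2\rceil-1}.
\]
For fixed $d$, the maximum of $N$ over dictionaries in general position is $\Theta(n^{\lceil d/2\rceil})$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:support}, $N$ is at most twice the number of faces of $\DT(\X)$. It remains to prove the lower bound.

Put $j=\lceil d/2\rceil$ and $M=d-j+1\in\{j,j+1\}$. Take the functions of Lemma \ref{lem:zigzag}, together with $\varphi_{j+1}=0$ if $M=j+1$. Let $\pb_1,\dots,\pb_M\in\R^{d-j}$ be the unit vertices of a regular simplex centered at the origin. For small $\delta>0$ and each affine piece $\gamma\mapsto\ip{g}{\gamma}-g_0$ of $\varphi_i$, create an atom
\[
\x=(\varrho\,\pb_i,\ \delta^2g_1,\ \delta g_2,\dots,\delta g_j),
\]
where $\varrho>0$ is chosen so that $\|\x\|^2=1+2\delta^4g_0$. Call these atoms cluster $i$. There are at most $Kd$ atoms in all, and $\varrho\to1$ as $\delta\to0$.

Substitute $\cb=(\delta^4\alpha,\delta^2\gamma_1,\delta^3\gamma_2,\dots,\delta^3\gamma_j)$ in \eqref{eq:dual}, add $1$, and divide by $2\delta^4$. As $\delta\to0$, the resulting convex functions converge locally uniformly to
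\[
\max_i\big(\ip{\alpha}{\pb_i}+\varphi_i(\gamma)\big)+\rho\gamma_1^2 .
\]
The map $\alpha\mapsto(\ip{\alpha}{\pb_i})_i$ is a bijection onto the vectors with sum zero. The minimum over $\alpha$ is therefore attained uniquely and equals $M^{-1}\sum_i\varphi_i(\gamma)+\rho\gamma_1^2$. For $\rho_l=\tau_l/M$, the limit thus has a unique minimizer, and by convexity the rescaled minimizers of \eqref{eq:dual} converge to it.

For small $\delta$, two facts follow at every $\rho_l$. First, the atom of the active piece of $\varphi_j$ is strictly closer to $\cb$ than the rest of cluster $j$. Second, $\z=-2\rho_l\cb$ is outside the convex hull of the other clusters, since $\z\to\zero$ while $\ip{\pb_i}{\pb_j}=-1/(M-1)$ for $i\ne j$. By Lemma \ref{lem:ball}, the support meets cluster $j$ in exactly that atom.

Now add at least $d+1$ distant atoms, bringing the total to $n$ and placing $\zero$ inside the hull. Choose them so that none is a nearest atom to any of the $K^j$ centers. These solutions are then unchanged. All the conditions just imposed are open in $(\X,\rho)$. We may therefore perturb $\X$ into general position and move each $\rho_l$ off the breakpoints. The supports at $\rho_l$ and $\rho_{l+1}$ differ for at least $K^j-K^{j-1}$ values of $l$.
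\end{proof}

\subsection{Densely Sampled Dictionaries}
From now on, the atoms are independent with a common density $p$. We write $\mu=\int_{B_S(t)}p$ for the mass of the ball, and
\[
\Phi_\pm=\frac1{(1-t)r}\int_{\partial B_S(t)}\ip{\x-\h}{\vb}_\pm\,p(\x)\,d\mathcal H(\x)
\]
for the rates at which it gains and loses mass. For continuous $p$ we have $\Phi_+-\Phi_-=\partial_t\mu$.

A breakpoint has \emph{level} $k$ if the support passes between a set $S$ of size $k+1$ and a set $S\cup\{\x\}$. It is an \emph{insertion} (sign $+$) or a \emph{deletion} (sign $-$) according to whether $\x$ enters or leaves as $t$ increases. Let $N_k^\pm$ count these, and let $N_k=N_k^++N_k^-$. The next lemma is a formula of Kac--Rice type.

\begin{lemma}\label{lem:count}
Almost surely, every breakpoint is an insertion or deletion of some level $0\le k<d$. For measurable $G(S,t)\ge0$,
\begin{equation}\label{eq:count}
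\E\sum_{\text{level }k,\ \text{sign }\pm}G=(k+2)\binom n{k+2}\,\E_S\int_{J_S}G\,(1-\mu)^{n-k-2}\,\Phi_\pm\,dt,
\end{equation}
where $\E_S$ averages over $k+1$ independent atoms. Moreover, for $0<\varepsilon<1$,
\begin{equation}\label{eq:heavy}
\E\,\#\{\text{level-$k$ breakpoints with }\mu\ge\varepsilon\}\le(k+2)\binom n{k+2}(1-\varepsilon)^{n-k-2}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $S$ and another atom $\x$. Almost surely, \eqref{eq:power} vanishes at no more than one time, and changes sign there. If $k=d$, it never vanishes. A further atom lies on the sphere at that time with probability zero. So at most one atom outside the support ever lies on the current sphere.

If there is no such atom, the support is locally constant by Lemma \ref{lem:support}. If $\x$ is one, the support is $S$ on one side of this time. On the other side, it differs from $S$ and by continuity lies between $S$ and $S\cup\{\x\}$. Breakpoints thus correspond to triples $(S,\x,t)$ with $t\in J_S$, $\x\in\partial B_S(t)$ and $B_S(t)$ empty. The sign is that of $\ip{\x-\h}{\vb}$.

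There are $(k+2)\binom n{k+2}$ pairs $(S,\x)$. Given one, the ball is empty with probability $(1-\mu)^{n-k-2}$. This proves \eqref{eq:heavy}. By \eqref{eq:power}, the crossing time as a function of $\x$ has gradient of norm $(1-t)r/|\ip{\x-\h}{\vb}|$. The coarea formula gives \eqref{eq:count}.
\end{proof}

The support starts with one atom, so the signs at each level alternate, beginning with an insertion. If $\zero\in\CH(\X)$, the support almost surely ends with $d+1$ atoms. This gives the following \emph{alternation property}.
\begin{quote}
On any initial interval of time, the number of level-$k$ insertions minus the number of level-$k$ deletions is $0$ or $1$. Over the whole path it is $1$ if $\zero\in\CH(\X)$.
\end{quote}
For $k=0$ the balls $B_S(t)$ are nested and increasing. Hence $N_0\le1$, with equality if $\zero\in\CH(\X)$.

We also need coordinates for $S=\{\x_0,\dots,\x_k\}$. The edges $\x_i-\x_0$ determine $L$, and $\x_0$ splits into its component in $L$ and $\h$. Lebesgue measure accordingly factors as
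\begin{equation}\label{eq:factor}
dS=\Lambda(dS_0)\,d\h,\qquad S_0=S-\h,\quad \h\in L^\perp,
\end{equation}
where $\Lambda$ is homogeneous of degree $kd+k$ under dilation. The quantities $\ab$, $R$ and $J_S$ depend only on $S_0$, and $J_S$ is invariant under dilation.

\begin{theorem}\label{thm:dense}
Fix $d\ge2$, and let $p$ be continuous and positive at $\y$. Then
\[
\lim_{n\to\infty}\E N=\bar N_d:=1+\sum_{k=1}^{d-1}\E\left|1+\frac U{\eta_k}\right| .
\]
Here $U$ is a coordinate of a uniform unit vector in $\R^d$, and $\eta_k>0$ is independent of $U$ with $\eta_k^2\sim\operatorname{Beta}\big(\frac{d-k+2}2,\frac{k(d+1)}2\big)$.
\end{theorem}
\begin{proof}
Every open orthant has positive mass, so $\Prob(\zero\in\CH(\X))\to1$. Hence $\E N_0\to1$ and $\E(N_k^+-N_k^-)\to1$.

Fix $1\le k<d$. Choose $\delta$ so that $p(\zero)/2\le p\le2p(\zero)$ within distance $2\delta$ of the origin. A ball that contains $\zero$ and has radius $r>\delta$ has mass at least $p(\zero)\omega_d\delta^d/2$. By \eqref{eq:heavy}, such balls contribute $o(1)$.

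For the remaining balls, dilate space by $(np(\zero))^{1/d}$, which does not change $\w_\rho$. With $\beta=\|\vb\|$, formula \eqref{eq:count} gives
\[
\E N_k^\pm\to\frac{d\omega_d}{(k+1)!}\int\!\!\int_{J_S}e^{-\omega_dr^d}\,\frac{r^{d-2}\beta}{1-t}\,\E(\beta+rU)_\pm\,dt\,dS .
\]
Indeed, the integrands converge pointwise. They are dominated by a constant times the same expression with $e^{-\omega_dr^d/4}$ as the exponential factor, which the following computation shows to be integrable.

Use \eqref{eq:factor} and substitute $\h=-(1-t)\vb$. By homogeneity, the image of the measure $1_{\{t\in J_S\}}(1-t)^{d-k-1}dt\,\Lambda(dS_0)$ under $R$ is a multiple of $R^{k(d+1)-1}dR$. The multiple is finite, because $t\in J_S$ implies $\|\ab\|=t\|\z-\h-\ab\|\le R$, so that $S_0$ lies within distance $2R$ of the origin. Up to a factor independent of the sign, the limit is therefore
\[
\int_0^\infty\!\!\int_0^\infty R^{k(d+1)-1}\beta^{d-k}r^{d-2}e^{-\omega_dr^d}\,\E(\beta+rU)_\pm\,dR\,d\beta .
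\]
Set $\beta=r\eta$ and $R=r\sqrt{1-\eta^2}$, and integrate out $r$. This leaves a finite multiple of
\[
\int_0^1\eta^{d-k+1}(1-\eta^2)^{k(d+1)/2-1}\,\E(1+U/\eta)_\pm\,d\eta .
\]
Thus $\E N_k^\pm\to C\,\E(1+U/\eta_k)_\pm$ with the same $C$ for both signs. Subtracting the two limits gives $C=1$.
\end{proof}

\begin{corollary}\label{cor:kappa}
We have $\bar N_d<2d$ for all $d\ge2$, and $\bar N_d/d\to\kappa$.
\end{corollary}
\begin{proof}
Since $\E U^2=1/d$ and $\E\eta_k^{-2}=d(k+1)/(d-k)$, we have $\E(1+U/\eta_k)^2=(d+1)/(d-k)$. By Cauchy--Schwarz, $\bar N_d\le1+\sqrt{d+1}\,(2\sqrt{d-1}-1)<2d$.

If $k/d\to u\in(0,1)$, then $\sqrt d\,U\to Z$ in law and $d\eta_k^2\to(1-u)/u$ in probability. The second moment above gives uniform integrability of each term and domination of the sum. So $\bar N_d/d$ tends to
\begin{equation}\label{eq:kappa}
\int_0^1\E\Big|1+Z\sqrt{\tfrac u{1-u}}\Big|\,du=\E\int_0^1\max\Big(1,|Z|\sqrt{\tfrac u{1-u}}\Big)du=1+\E[Z\arctan Z]=\kappa .
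\end{equation}
The three equalities use the symmetry of $Z$, the substitution $u=\cos^2\phi$, and Gaussian integration by parts.
\end{proof}

\begin{remark}
In the plane, $\eta_1$ has density $\frac{16}\pi\eta^2\sqrt{1-\eta^2}$, and the formula gives $\bar N_2=\frac32+\frac8{\pi^2}\approx2.31$.
\end{remark}

\subsection{Gaussian Dictionaries in High Dimension}
The proof of Theorem \ref{thm:dense} needs $p$ to be nearly constant on the empty balls, which fails badly when $n$ is polynomial in $d$. We now treat this regime for the standard Gaussian density. Throughout this subsection, $d\to\infty$ and $n/d\to\infty$.

Put $\varepsilon=\sqrt{d/n}$ and call a ball \emph{light} if $\mu<\varepsilon$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $k$, $S$ and $t$ for which $B_S(t)$ is light, and all statements are for large $d$. Summing \eqref{eq:heavy} over $k$ gives
\begin{equation}\label{eq:negligible}
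\E\,\#\{\text{breakpoints with }\mu\ge\varepsilon/2\}\le(d+1)(en/d)^{d+1}e^{-\sqrt{nd}/4}\to0 .
\end{equation}
Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[\frac34,\infty)$, and write $\chi=\chi_0(\mu/\varepsilon)$.

Let $b=\|\vb\|^2$. The mass $\mu$ is a function of $r^2=R^2+b$ and $\|\cb\|^2=\|\ab\|^2+t^2b$. We take $\partial_b$ with $(S_0,t)$ fixed, and $\partial_t$ with $S$ fixed. Define $s>0$, $Y$ and $\theta$ by
\[
r^2=ds+\|\cb\|^2s^2,\qquad Y=\frac{(1-ts)^2\,b}s,\qquad \theta=\frac{(1-s)(1-t^2s)}{(1-ts)^2}.
\]
The identity $(1-ts)^2=(1-s)(1-t^2s)+s(1-t)^2$ shows that, for $s<1$,
\begin{equation}\label{eq:theta}
0<\theta<1,\qquad (1-t)^2b=(1-\theta)Y .
\end{equation}
The following estimates are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:gauss}
For light balls with $b>0$, we have $s<1$ and the following.
\begin{enumerate}[label=(\alph*)]
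\item $\displaystyle\partial_t\mu=(1+o(1))\frac b{1-t}\,\frac{(1-s)(1-ts)}s\,\mu$, and $2b\,\partial_b\mu=(1+o(1))\,\theta Y\mu$.
\item The quantities $b\,\partial_b\log s$, $b\,\partial_b\log(1-s)$ and $b\,\partial_b\log(1-ts)$ are $O(Y)$.
\item $\Phi_++\Phi_-=\partial_t\mu\cdot\E|1+\xi/\sqrt Y|$ for a random variable $\xi$, depending on $(S,t)$, with $\E\xi^2\le1+o(1)$. Along any sequence on which $Y$ is bounded, $\xi\to Z$ in law.
\end{enumerate}
\end{lemma}

By (a), light balls gain mass. The difference of the two formulas \eqref{eq:count} therefore defines a positive measure on pairs $(S,t)$:
\[
d\nu_k=(k+2)\binom n{k+2}1_{\{t\in J_S,\ \mu<\varepsilon\}}(1-\mu)^{n-k-2}\,\partial_t\mu\ dt\,\Prob(dS).
\]
In view of (c), our task is to find the law of $Y$ under $\nu_k$. We first control $\mu$ by comparing different sample sizes, a device familiar from Clarkson and Shor \cite{CS}.

\begin{lemma}\label{lem:mass}
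The total mass of $\nu_k$ is at most $1$. Uniformly in $k$, we have $\int\chi\,d\nu_k\to1$ and $\int|n\mu-k|\,d\nu_k=o(d)$.
\end{lemma}
\begin{proof}
Along the path, the mass of the empty ball is continuous and piecewise smooth. It is constant on pieces with $b=0$, and otherwise increases wherever it is below $\varepsilon$. So the ball is light on an initial interval of time, and the alternation property bounds the mass of $\nu_k$ by $1$.

Wendel's theorem \cite{Wendel} gives $\Prob(\zero\notin\CH(\X))=2^{1-n}\sum_{i<d}\binom{n-1}i\to0$. Alternation and \eqref{eq:negligible} then give $\int\chi\,d\nu_k\to1$.

The bound on the total mass holds for any sample size $n'\ge d+1$, with $d$ and $\varepsilon$ unchanged. That is,
\[
\int(1-\mu)^{n'-n}\,d\nu_k\le\binom n{k+2}\Big/\binom{n'}{k+2}.
\]
Take $n'=(1\pm\gamma)n$ with $\gamma=\lceil n/\sqrt d\,\rceil/n$, and put $H=-n\log(1-\mu)$. The logarithm of the right side is $\mp\gamma(k+2)+O(d\gamma(\gamma+d/n))$. Using both signs,
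\[
\int e^{\gamma|H-k-2|}\,d\nu_k\le2e^{O(d\gamma(\gamma+d/n))}.
\]
Complete $\nu_k$ to a probability measure by adding mass at $H=k+2$. Jensen's inequality gives $\int|H-k-2|\,d\nu_k=O(\sqrt d+d^2/n)=o(d)$. Finally, $n\mu=(1+O(\varepsilon))H$.
\end{proof}

Next we determine $Y$ by integrating by parts in $b$. Two effects keep $b$ small: the Gaussian weight of $S$, and the requirement that the ball be empty. Their shares are $1-\theta$ and $\theta$. These shares depend on $n$ and $t$, but their combined effect does not, which explains why the constant is the same for all dictionary sizes.

\begin{lemma}\label{lem:Y}
For $1\le k<d$, we have $\int\chi Y^{-1}d\nu_k\le2d/(d-k)$. If $k/d\to u\in(0,1)$, then $Y\to(1-u)/u$ in $\chi\nu_k$-measure.
\end{lemma}
\begin{proof}
Put $m=d-k$. We have $\sum_i\|\x_i\|^2=\sum_i\|\x_i-\h\|^2+(k+1)\|\h\|^2$. So by \eqref{eq:factor}, given $S_0$, the vector $\h$ is a centered Gaussian on $L^\perp$ with variance $1/(k+1)$ in each coordinate.

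Let $\tilde\nu_k$ be obtained from $\nu_k$ by replacing $\partial_t\mu$ with its main term in Lemma \ref{lem:gauss}(a). The two measures agree up to a uniform factor $1+o(1)$. For fixed $(S_0,t)$, the density of $b=\|\h\|^2/(1-t)^2$ under $\tilde\nu_k$ is proportional to
\[
g(b)=b^{m/2}\,e^{-(k+1)(1-t)^2b/2}\,(1-\mu)^{n-k-2}\,\mu\,\frac{(1-s)(1-ts)}s
\]
on the set where $\mu<\varepsilon$. This set is empty or a bounded interval $(0,b_0)$, since $\partial_b\mu>0$ on it and $\mu\to1$ as $b\to\infty$. By \eqref{eq:theta} and Lemma \ref{lem:gauss}(a,b),
\[
2b\,\partial_b\log g=m-QY,\qquad Q=(1-\theta)k+(1+o(1))\,\theta\,n\mu+O(1).
\]
Lemma \ref{lem:mass} gives $\int|Q-k|\,d\tilde\nu_k=o(d)$. Lemma \ref{lem:gauss}(a,b) also gives
\[
2b\,\partial_b\log(b/Y)=O(Y),\qquad 2b\,\partial_bY=Y(2+O(Y)),\qquad 2b\,\partial_b\chi=O(Y).
\]
Let $\psi$ be smooth, with $|\psi|\le1$ and $(1+Y)|\psi'(Y)|=O(1)$. Then
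\[
\partial_b\Big(\frac{2b}Y\,\chi\,\psi(Y)\,g\Big)=\Big(\chi\,\psi(Y)\Big(\frac mY-Q\Big)+O(1)\Big)g .
\]
The function being differentiated vanishes near $b_0$ because of $\chi$. It tends to zero as $b\to0$, because $b/Y=s/(1-ts)^2$ stays bounded and $g\to0$. Integrating over $b$ and then over $(S_0,t)$ yields
\begin{equation}\label{eq:stein}
\int\chi\,\psi(Y)\Big(\frac mY-k\Big)d\tilde\nu_k=o(d).
\end{equation}
Here we take $\psi=1$ first. Tonelli's theorem then shows that $\chi/Y$ is integrable, which justifies the general case. The choice $\psi=1$ also proves the first assertion.

For the second, put $\alpha=m/k$ and $\psi(Y)=(\alpha-Y)/(\alpha+Y)$. Dividing \eqref{eq:stein} by $k$ gives
\[
\int\chi\,\frac{(\alpha-Y)^2}{Y(\alpha+Y)}\,d\tilde\nu_k\to0 .
\]
Since $\alpha\to(1-u)/u$, the fraction is eventually bounded away from zero outside any fixed neighborhood of $(1-u)/u$.
\end{proof}

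We can now prove the main result.

\begin{theorem}\label{thm:gauss}
Let $\x_1,\dots,\x_n$ be independent with law $\mathcal N(\y,\mathbf I_d)$. If $d\to\infty$ and $n/d\to\infty$, then $\E N/d\to\kappa$.
\end{theorem}
\begin{proof}
By \eqref{eq:count}, \eqref{eq:negligible} and Lemma \ref{lem:gauss}(c),
\[
\E N_k=\int\chi\,\E\big|1+\xi/\sqrt Y\big|\,d\nu_k+o(1).
\]
The inner expectation is at most $1+2Y^{-1/2}$. By Cauchy--Schwarz and Lemmas \ref{lem:mass} and \ref{lem:Y}, we get $\E N_k=O(\sqrt{d/(d-k)})$ uniformly in $1\le k<d$.

Suppose that $k/d\to u\in(0,1)$. The mass of $\chi\nu_k$ tends to $1$, and $Y\to(1-u)/u$ in measure. Also $Y^{-1/2}$ is bounded in $L^2(\chi\nu_k)$, so the inner expectation is uniformly integrable. Lemma \ref{lem:gauss}(c) therefore gives
\[
\E N_k\to\E\big|1+Z\sqrt{u/(1-u)}\big| .
\]
Finally, $\E N/d=\int_0^1\E N_{\lfloor ud\rfloor}\,du$, and the integrand is $O((1-u)^{-1/2})$. Dominated convergence and \eqref{eq:kappa} complete the proof.
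\end{proof}

\begin{remark}
Insertions exceed deletions by at most $d$, and by exactly $d$ when $\y\in\CH(\X)$. The expected number of deletions is thus asymptotic to $(\kappa-1)d/2$. About one insertion in four is later undone.
\end{remark}

\section{Computational Aspects}\label{sec:comp}
Lemmas \ref{lem:support} and \ref{lem:count} give an active-set method that almost surely traces the whole path. Start with $S$ equal to the nearest neighbor. Compute $\ab$ and $\h$, and advance to the next time at which a barycentric coordinate of $\z$ reaches zero or an atom enters $B_S(t)$. Update $S$ and repeat until $t=1$.

A QR factorization of the edge vectors of $S$ can be updated in $O(d^2)$ operations. It yields $\ab$, $\h$ and the barycentric coordinates at the same cost. By \eqref{eq:power}, the entry times of all atoms cost $O(nd)$. The total is $O(nd(N+1))$ operations in exact real arithmetic.

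In the setting of Theorem \ref{thm:gauss}, the method therefore finds the Delaunay simplex, together with $\w_\rho$ for every $\rho$, in $O(nd^2)$ expected operations. The same holds in the setting of Theorem \ref{thm:dense} once $n$ is large enough. This compares with the bound $O(nd^3+nd^2\ell)$ for DelaunaySparse, in which $\ell$ is estimated empirically \cite{Chang}. Unlike the interior point approach of \cite{MMT}, it requires neither a choice of $\rho$ nor a threshold on the weights.

\section{Conclusion}\label{sec:conclusion}
The solution path of \eqref{R} can be as long, up to a constant in fixed dimension, as the largest Delaunay triangulation. For the random dictionaries studied here, its expected length in high dimension is only about $1.66$ times the $d$ insertions that are unavoidable.

Theorem \ref{thm:dense} allows any query at which the density is continuous and positive, but Theorem \ref{thm:gauss} covers only a query at the mean. This idealizes the timing experiments of \cite{MMT}, whose queries are random convex combinations of all the atoms. Away from the mean, a light ball can lose mass, so $\nu_k$ need not be positive and our argument does not apply. The dependence of $\E N$ on the position of the query in high dimension remains open.

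\appendix
\section{Gaussian Measure of Light Balls}\label{app}
We prove Lemma \ref{lem:gauss}. Write $q=r^2$, $\lambda=\|\cb\|^2$ and $D=\sqrt{d^2+4\lambda q}$. Then $D=d+2\lambda s$, $s=2q/(d+D)$ and $q\le sD$.

The noncentral chi-square density with $\ell$ degrees of freedom is
\[
f_\ell(q,\lambda)=\tfrac12e^{-(q+\lambda)/2}(q/\lambda)^{(\ell-2)/4}I_{\ell/2-1}(\sqrt{q\lambda}),
\]
extended continuously to $\lambda=0$. We use the standard identities
\begin{gather*}
\partial_q\mu=f_d,\qquad \partial_\lambda\mu=-f_{d+2},\qquad \mu=2\sum_{i\ge1}f_{d+2i},\\
2\partial_\lambda f_\ell=f_{\ell+2}-f_\ell,\qquad qf_\ell=\ell f_{\ell+2}+\lambda f_{\ell+4}.
\end{gather*}
The first four follow from writing $f_\ell$ as a Poisson mixture of central chi-square densities. The last is the three-term Bessel recurrence.

\medskip\noindent\textbf{Ratios of densities.}
Let $s_i=f_{d+2i+2}/f_{d+2i}$ for $i\ge-1$, with $d\ge4$. The Tur\'an inequality $I_{\nu-1}I_{\nu+1}\le I_\nu^2$ for $\nu>0$ (see \cite{BP}) says that $s_i$ is nonincreasing in $i$. The recurrence reads $q=(d+2i)s_i+\lambda s_is_{i+1}$. Let $\sigma(\ell)$ be the positive root of $q=\ell\sigma+\lambda\sigma^2$. Together these facts give the Amos-type bounds \cite{Amos}
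\[
\sigma(d+2i)\le s_i\le\sigma(d+2i-2)\qquad(i\ge0).
\]
Since $\sigma(d)=s$ and $(\log\sigma)'(\ell)=-(\ell^2+4\lambda q)^{-1/2}$, every ball satisfies
\begin{equation}\label{eq:ratio}
se^{-2i/D}\le s_i\le se^{4/D}\qquad(i\ge0).
\end{equation}

\medskip\noindent\textbf{Light balls.}
For standard Gaussian $\x$, the variable $\|\x-\cb\|^2$ has the law of a sum of $d$ independent copies of $(Z-\sqrt{\lambda/d})^2$. Their standardized third absolute moments are bounded uniformly in $\lambda$. By the Berry--Esseen theorem, $\mu<\varepsilon\to0$ forces
\[
\frac{d+\lambda-q}{\sqrt{2d+4\lambda}}=\frac{(1-s)(d+\lambda+\lambda s)}{\sqrt{2d+4\lambda}}\to\infty .
\]
Thus $s<1$ and $(1-s)^2(d+2\lambda)\to\infty$. If $s\ge\frac12$, then $D\ge(d+2\lambda)/2$. Otherwise $(1-s)^2D\ge d/4$. In both cases
\begin{equation}\label{eq:gap}
(1-s)^2D\to\infty\quad\text{uniformly over light balls.}
\end{equation}
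In particular, $1-\tau s_0=(1+o(1))(1-\tau s)$ uniformly for $0\le\tau\le1$.

Now $\mu/(2f_d)=\sum_{i\ge0}s_0s_1\cdots s_i$. This sum is at most $s_0/(1-s_0)$. Keeping its first $M=\lceil\sqrt D\,\rceil$ terms and using \eqref{eq:ratio}, it is at least $\bar s(1-\bar s^M)/(1-\bar s)$, where $\bar s=se^{-2/\sqrt D}$. By \eqref{eq:gap}, both bounds are $(1+o(1))s/(1-s)$. Hence
\begin{equation}\label{eq:mills}
f_d=(1+o(1))\frac{1-s}{2s}\,\mu .
\end{equation}

\medskip\noindent\textbf{Parts (a) and (b).}
We have $\partial_tq=2b/(1-t)$, $\partial_t\lambda=2tb/(1-t)$, $\partial_bq=1$ and $\partial_b\lambda=t^2$. Therefore
\begin{equation}\label{eq:derivs}
\partial_t\mu=\frac{2b}{1-t}f_d\,(1-ts_0),\qquad \partial_b\mu=f_d\,(1-t^2s_0).
\end{equation}
With \eqref{eq:mills}, this proves (a). Implicit differentiation gives $\partial_bs=(1-t^2s^2)/D$, so $0\le b\,\partial_bs\le2sY/(D(1-s))$. Each quantity in (b) is thus at most $2Y/(D(1-s)^2)$ in absolute value, and \eqref{eq:gap} applies.

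\medskip\noindent\textbf{Part (c).}
Let $\eb=\vb/\sqrt b$, and let $\x$ have density proportional to $p$ on $\partial B_S(t)$. The integral of $p$ over this sphere is $2rf_d$, so
\[
\Phi_\pm=\frac{2\sqrt b}{1-t}\,f_d\ \E\ip{\x-\h}{\eb}_\pm .
\]
Comparison with \eqref{eq:derivs} shows that $\E\ip{\x-\h}{\eb}=(1-ts_0)\sqrt b$. The formula in (c) therefore holds with
\[
\xi=\frac{1-ts}{1-ts_0}\,\xi_0,\qquad \xi_0=\frac{\ip{\x-\E\x}{\eb}}{\sqrt s}.
\]
The prefactor tends to $1$, so it suffices to treat $\xi_0$.

The vector $\x-\cb$ has density proportional to $e^{-\ip{\cb}{\mathbf u}}$ on the sphere $\|\mathbf u\|=r$. Put
\[
\Psi(\cb')=\log\int_{\|\mathbf u\|=r}e^{\ip{\cb'}{\mathbf u}}\,d\mathcal H(\mathbf u)=\text{const}+\tfrac12\|\cb'\|^2+\log f_d(q,\|\cb'\|^2).
\]
Let primes denote values at $(q,\|\cb'\|^2)$. The identity for $\partial_\lambda f_\ell$ gives $\nabla\Psi=s_0'\cb'$ and $\nabla^2\Psi=s_0'\big(\mathbf I_d-(s_0'-s_1')\cb'\cb'^{T}\big)$. Taking $\cb'=-\cb+\zeta\eb/\sqrt s$, we obtain
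\begin{equation}\label{eq:cgf}
\partial_\zeta^2\log\E e^{\zeta\xi_0}=\frac{s_0'}s\Big(1-(s_0'-s_1')\ip{\cb'}{\eb}^2\Big).
\end{equation}
At $\zeta=0$ this gives $\E\xi_0^2\le s_0/s=1+o(1)$.

Now suppose that $Y$ and $\zeta$ are bounded. By \eqref{eq:gap}, $sb\le Y/(1-s)^2=o(D)$. Since $\ip{\cb}{\eb}=t\sqrt b$, both $\ip{\cb'}{\eb}^2$ and $|\lambda'-\lambda|$ are $o(D/s)$. As $q\le sD$, it follows that $D'=(1+o(1))D$ and $s'=(1+o(1))s$. By \eqref{eq:ratio}, $s_0'=(1+o(1))s$ and $s_0'-s_1'=O(s/D)$. So \eqref{eq:cgf} tends to $1$, locally uniformly in $\zeta$. Since $\xi_0$ is centered, $\E e^{\zeta\xi_0}\to e^{\zeta^2/2}$, and $\xi_0\to Z$ in law. \qed

\end{document}
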